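\documentclass[11pt,reqno,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\Qh}{\widehat Q}
\newcommand{\OP}{\mathcal{O}_P}

\begin{document}

\begin{center}
{\LARGE\scshape A Short Proof of the Limit Theorem\\[1mm]
for Page's Sequential Procedure\\[2mm]
in Time Series Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\begin{abstract}
\noindent
Page's cumulative sum (CUSUM) procedure monitors the parameter of a time series regression over an unlimited horizon. Its critical values come from a limit theorem of Fremdt. The available proofs split the horizon into ranges and estimate each range separately. We give a short proof in which the passage to the limit needs no splitting. One inequality for the boundary function controls all approximation errors. What remains is the supremum of a fixed continuous process over a grid, and this converges path by path because the grid lies inside the limiting index set. We also prove that the limit distribution has no atoms, so that convergence holds at every threshold. The one-sided detectors are covered by the same argument.

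\vspace{5mm}
\noindent{\em Abbreviated Title:} A short proof for Page's sequential procedure
\end{abstract}

\section{Introduction}\label{sec1}

A regression model fitted to historical data is often used long after the fit was made, for instance to price assets. It should therefore be checked whenever a new observation arrives. If no final date is fixed, a false alarm can occur at infinitely many time points, and its probability is controlled through a limit theorem for a weighted supremum over the whole future. This note concerns the proof of one such theorem.

Monitoring after a stable training period was introduced by \citet{CSW}. \citet{HHKS} and \citet{AHHK} developed it for cumulative sums (CUSUM) of regression residuals. To react faster to late changes, \citet{Fremdt} adapted the detector of \citet{Page} to this setting, and his main theorem gives its limit distribution under the null hypothesis. Page detectors have since been studied for estimating functions by \citet{KW}, for $U$-statistics by \citet{KS} and for random coefficient autoregressions by \citet{HT}. A related detector is due to \citet{GKD}, and \citet{AK} survey the field.

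Two routes to such limits are in use (cf.\ Remark 2.2 of \citealp{GKD}). \citet{Fremdt} replaces the residual sums by Wiener processes and then cuts the horizon at a random point. Beyond this point he bounds the discretization error uniformly, by a chain of estimates that rests on two theorems on Wiener paths from \citet{CR}. This is the longest part of his proof. \citet{KW} and \citet{KS}, who allow more general statistics and weights, use a functional central limit theorem on compact intervals. They need H\'ajek--R\'enyi type inequalities for the beginning and the end of the monitoring period.

Our point is that the discretization error does not have to be estimated. After Brownian scaling, the approximating process has the same law for every length $m$ of the training period, and $m$ determines only the grid on which the process is observed. The supremum over the grid is at most the full supremum, while every single value of the process is a limit of grid values. These two facts give convergence on the whole half-line at once (Lemma \ref{L2}). This is the familiar lower semicontinuity of a supremum; what we add is the observation that it replaces the truncation and all the discretization estimates. The reduction to Wiener processes is also done in one step (Lemma \ref{L1}).

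The approximating process, its scaling, the summable series that controls the regressors and the bound of a Page detector by twice a CUSUM are taken from \citet{Fremdt}, who builds on \citet{HHKS} and \citet{AHHK}. So is the final time change, which is a form of the transformation of \citet{Doob}. Since the theorem asserts convergence at every threshold, one must also exclude atoms of the limit. This point is not discussed by \citet{Fremdt}, and we settle it in Lemma \ref{L3}. The device used there, conditioning on all but one Gaussian coordinate and using convexity, is classical; see \citet{DLS}, and \citet{Tsirelson} for general results on Gaussian suprema.

Section \ref{sec2} recalls the model. The detectors and the limit theorems are stated in Section \ref{sec3}, and Section \ref{sec4} contains the proofs.

\section{Model description and assumptions}\label{sec2}

The observations follow the regression
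\[
y_i=\bx_i^T\bbeta_i+\eps_i,\quad i\ge1,
\]
with random regressors $\bx_i\in\R^p$. In the training period $1\le i\le m$ the parameter $\bbeta_i$ equals $\bbeta_0$. We work throughout under the null hypothesis that it keeps this value,
\[
H_0:\quad \bbeta_i=\bbeta_0\quad\text{for all } i>m.
\]
All stochastic order symbols refer to $m\to\infty$. The assumptions and their labels are those of \citet{Fremdt}.
\begin{description}
\item[(A.1)] The sequence $\{\bx_i\}$ is (strictly) stationary.
\item[(A.2)] The first coordinate of each $\bx_i$ equals $1$.
\item[(A.3)] The sequences $\{\eps_i\}$ and $\{\bx_i\}$ are independent of each other.
\item[(A.4)] For some $\bd=(d_1,\ldots,d_p)^T$, $K>0$ and $\nu>2$,
\[
\E\Big|\sum_{i=1}^k(x_{i,j}-d_j)\Big|^\nu\le Kk^{\nu/2},\quad k\ge1,\ 1\le j\le p.
\]
\item[(A.5)] There are constants $\sigma>0$ and $\xi<1/2$ and, for each $m$, independent Wiener processes $W_{1,m}$ and $W_{0,m}$ with
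\begin{align}
&\sup_{k\ge1}\frac1{k^{\xi}}\Big|\sum_{i=m+1}^{m+k}\eps_i-\sigma W_{1,m}(k)\Big|=\OP(1),\label{IP1}\\
&\sum_{i=1}^m\eps_i-\sigma W_{0,m}(m)=\OP(m^\xi).\label{IP0}
\end{align}
\end{description}
Examples, including augmented GARCH sequences, can be found in \citet{AHHK} and \citet{AHR}.

Let $\hat\sigma_m\to\sigma$ in probability. Let $\widehat\bbeta_m$ be an estimator computed from the training sample, with residuals $\hat\eps_i=y_i-\bx_i^T\widehat\bbeta_m$, such that
\begin{equation}
\widehat\bbeta_m-\bbeta_0=\OP(m^{-1/2})\quad\text{and}\quad\sum_{i=1}^m\hat\eps_i=o_P(m^{1/2}).\label{est}
\end{equation}
\citet{Fremdt} lists only the first of these conditions. However, the proof of his Lemma 1 uses the identity $\sum_{i=1}^m\hat\eps_i=0$, which holds for least squares by (A.2). The second condition in \eqref{est} is a weaker form of that identity, and we show at the end of Section \ref{sec3} that it cannot be dropped. Any $\sqrt m$-consistent estimator satisfies \eqref{est} once the mean training residual is added to its intercept, because this mean is $\OP(m^{-1/2})$ by (A.4) and \eqref{IP0}. Given \eqref{est}, the proofs use neither (A.2) nor (A.3).

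\section{Sequential testing procedures and asymptotic results}\label{sec3}

Put $\Qh(m,0)=0$ and $\Qh(m,k)=\sum_{i=m+1}^{m+k}\hat\eps_i$ for $k\ge1$. The two-sided Page detector and the boundary function are
\begin{align*}
\Qh_P(m,k)&=\max_{0\le i\le k}\big|\Qh(m,k)-\Qh(m,i)\big|,\\
g(m,k)&=m^{1/2}\Big(1+\frac km\Big)\Big(\frac k{k+m}\Big)^\g,\quad 0\le\g<1/2.
\end{align*}
An alarm is raised at the first $k$ with $\Qh_P(m,k)>c\,\hat\sigma_m\,g(m,k)$. The threshold $c$ is chosen by means of the following result, in which $W$ denotes a standard Wiener process.

\begin{theorem}[\citealp{Fremdt}, Theorem 1]\label{Th1}
Let $H_0$, {\rm (A.1)--(A.5)} and \eqref{est} be satisfied, and let $0\le\g<1/2$. For every $c\in\R$,
\begin{align*}
&\lim_{m\to\infty}P\bigg(\frac1{\hat\sigma_m}\sup_{k\ge1}\frac{\Qh_P(m,k)}{g(m,k)}\le c\bigg)\\
&\qquad=P\bigg(\sup_{0<t<1}\,\sup_{0\le s\le t}\frac1{t^\g}\Big|W(t)-\frac{1-t}{1-s}W(s)\Big|\le c\bigg).
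\end{align*}
\end{theorem}

When the direction of a possible change is known, one uses instead
\begin{align*}
\Qh_P^u(m,k)&=\max_{0\le i\le k}\big(\Qh(m,k)-\Qh(m,i)\big)\quad\text{or}\\
\Qh_P^d(m,k)&=\max_{0\le i\le k}\big(\Qh(m,i)-\Qh(m,k)\big).
\end{align*}

\begin{theorem}[\citealp{Fremdt}, Theorem 2]\label{Th2}
Under the conditions of Theorem \ref{Th1}, for every $c\in\R$,
\begin{align*}
&\lim_{m\to\infty}P\bigg(\frac1{\hat\sigma_m}\sup_{k\ge1}\frac{\Qh^u_P(m,k)}{g(m,k)}\le c\bigg)\\
&\qquad=P\bigg(\sup_{0<t<1}\frac1{t^\g}\Big(W(t)-\inf_{0\le s\le t}\frac{1-t}{1-s}W(s)\Big)\le c\bigg),
\end{align*}
and the same holds with $\Qh_P^d$ in place of $\Qh_P^u$.
\end{theorem}

The proofs show that both limit variables are finite and have continuous distribution functions. Every asymptotic level $\alpha\in(0,1)$ is therefore attained by some threshold.

To see that $\sqrt m$-consistency alone is not enough, take $p=1$, $\bx_i=1$ and $\hat\sigma_m=1$, and let the $\eps_i$ be the unit increments of a Wiener process. Then (A.1)--(A.5) hold, and $\widehat\bbeta_m=m^{-1}\sum_{i=1}^my_i+\lambda m^{-1/2}$ is $\sqrt m$-consistent for each $\lambda\in\R$. By the strong law of large numbers, $-\Qh(m,k)/g(m,k)$ tends to $\lambda+m^{-1/2}\sum_{i=1}^m\eps_i$ as $k\to\infty$. Since $\Qh_P\ge|\Qh|$, the probability on the left in Theorem \ref{Th1} is at most $P(|\lambda+Z|\le c)$ for every $m$, where $Z$ is standard normal. If first $c$ and then $\lambda$ is chosen large, this is smaller than the probability on the right.

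\section{Proofs}\label{sec4}

\subsection{Proof of Theorem \ref{Th1}}

Lemmas \ref{L1} and \ref{L2} give convergence in distribution, and Lemma \ref{L3} shows that the limit is finite and has no atoms. Write
\[
g(m,k)=m^{1/2}u(k/m),\quad\text{where}\quad u(t)=t^\g(1+t)^{1-\g},\quad t>0.
\]
The function $u$ is positive, continuous and increasing. For $\g\le a\le1$ it satisfies $u(t)\ge t^\g(1+t)^{a-\g}\ge t^a$, so that
\begin{equation}
\frac{k^a}{g(m,k)}\le m^{a-1/2},\quad k\ge1,\quad \g\le a\le 1.\label{key}
\end{equation}
Define the process $V_m$ and the remainder $r_m$ by
\begin{align}
V_m(t)&=m^{-1/2}\big(W_{1,m}(mt)-tW_{0,m}(m)\big),\quad t\ge0,\notag\\
\Qh(m,k)&=\sigma m^{1/2}V_m(k/m)+r_m(k),\quad k\ge0.\label{dec}
\end{align}
By Brownian scaling, every $V_m$ has the law of
\[
V(t)=B(t)-tZ,\quad t\ge0,
\]
where $B$ is a Wiener process and $Z$ is a standard normal variable independent of $B$.

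\begin{lemma}\label{L1}
Under the conditions of Theorem \ref{Th1},
\[
\rho_m:=\sup_{k\ge1}\frac{|r_m(k)|}{g(m,k)}=o_P(1).
\]
\end{lemma}

\begin{proof}
Increasing $\xi$ preserves (A.5), so we may assume $\g\le\xi<1/2$. Fix $b$ with $1/2+1/\nu<b<1$, and put $\bdelta_m=\widehat\bbeta_m-\bbeta_0$ and $\bX_n(k)=\sum_{i=n+1}^{n+k}(\bx_i-\bd)$. With $\|\cdot\|$ the maximum norm, bounding a supremum by a sum and using (A.1) and (A.4) gives, for all $m$,
\begin{equation}
\E\sup_{k\ge1}\frac{\|\bX_m(k)\|^\nu}{k^{b\nu}}\le pK\sum_{k\ge1}k^{\nu(1/2-b)}<\infty.\label{X}
\end{equation}
The residuals are $\hat\eps_i=\eps_i-(\bx_i-\bd)^T\bdelta_m-\bd^T\bdelta_m$. Summing over $1\le i\le m$ yields
\begin{equation}
m\,\bd^T\bdelta_m=\sum_{i=1}^m\eps_i-\bX_0(m)^T\bdelta_m-\sum_{i=1}^m\hat\eps_i=\sigma W_{0,m}(m)+o_P(m^{1/2}),\label{train}
\end{equation}
by \eqref{IP0}, \eqref{est} and the bound $\bX_0(m)=\OP(m^{1/2})$ from (A.4). Summing over $m<i\le m+k$ yields
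\begin{align*}
r_m(k)={}&\Big(\sum_{i=m+1}^{m+k}\eps_i-\sigma W_{1,m}(k)\Big)-\bX_m(k)^T\bdelta_m\\
&-k\Big(\bd^T\bdelta_m-\frac{\sigma}{m}W_{0,m}(m)\Big).
\end{align*}
Hence \eqref{IP1}, \eqref{est}, \eqref{X} and \eqref{train} show that
\[
|r_m(k)|\le\OP(1)\,k^\xi+\OP(m^{-1/2})\,k^b+o_P(m^{-1/2})\,k,
\]
with random factors that do not depend on $k$. Applying \eqref{key} with $a=\xi$, $a=b$ and $a=1$, we obtain $\rho_m\le\OP(m^{\xi-1/2})+\OP(m^{b-1})+o_P(1)=o_P(1)$.
\end{proof}

Let $D=\{(s,t):0\le s\le t,\ t>0\}$, and let $D_m$ consist of the points of $D$ whose coordinates are integer multiples of $1/m$. For $f:[0,\infty)\to\R$ put
\[
\Phi(f)=\sup_{(s,t)\in D}\frac{|f(t)-f(s)|}{u(t)},\qquad
\Phi_m(f)=\sup_{(s,t)\in D_m}\frac{|f(t)-f(s)|}{u(t)}.
\]
The next lemma requires no rate condition on $f$ at zero or at infinity.

\begin{lemma}\label{L2}
If $f$ is continuous, then $\Phi_m(f)\to\Phi(f)$ in $[0,\infty]$.
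\end{lemma}

\begin{proof}
Since $D_m\subset D$, we have $\Phi_m(f)\le\Phi(f)$. For fixed $(s,t)\in D$, the points $(\lceil ms\rceil/m,\lceil mt\rceil/m)\in D_m$ converge to $(s,t)$. By continuity,
\[
\liminf_{m\to\infty}\Phi_m(f)\ge\frac{|f(t)-f(s)|}{u(t)}.
\]
Now take the supremum over $(s,t)\in D$.
\end{proof}

In particular, $\Phi$ is a measurable functional of continuous paths. For the last lemma we recall the law of the iterated logarithm (\citealp{KaSh}, Theorem 2.9.23): almost surely,
\[
\limsup\frac{\pm B(t)}{\sqrt{2t\log|\log t|}}=1
\]
for either sign, both as $t\downarrow0$ and as $t\to\infty$. Since $u(t)\ge\max\{t^\g,t\}$ and $\g<1/2$, it follows that almost surely
\begin{equation}
M(t):=\frac1{u(t)}\max_{0\le s\le t}|B(s)|\to0\quad\text{as }t\downarrow0\text{ and as }t\to\infty.\label{ends}
\end{equation}

\begin{lemma}\label{L3}
The variable $\Phi(V)$ is almost surely finite, and $P(\Phi(V)=c)=0$ for every $c\in\R$.
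\end{lemma}

\begin{proof}
Fix a continuous path of $B$ satisfying \eqref{ends}. Then $\Phi(V)=F(Z)$, where
\[
F(z)=\sup_{(s,t)\in D}\frac{|B(t)-B(s)-z(t-s)|}{u(t)}\le2\sup_{t>0}M(t)+|z|<\infty.
\]
Since $Z$ has a density and is independent of $B$, it suffices by Fubini's theorem to show that $F$ takes no value three times.

Suppose that $F(z_1)=F(z)=F(z_2)=c$ with $z_1<z<z_2$. Then $c>0$, because $F$ can vanish only at the point $B(1)$. As a supremum of convex functions, $F$ is convex, so $F(z\pm\eta)\le c$ for some $\eta>0$. The identity $\max\{|x+y|,|x-y|\}=|x|+|y|$ turns this into
\begin{equation}
\frac{|B(t)-B(s)-z(t-s)|}{u(t)}+\eta\,\frac{t-s}{u(t)}\le c,\quad (s,t)\in D.\label{slack}
\end{equation}
Choose $(s_n,t_n)\in D$ along which the first term tends to $F(z)=c$. Then
\[
\frac{t_n-s_n}{u(t_n)}\to0,\quad\text{and hence}\quad\frac{|B(t_n)-B(s_n)|}{u(t_n)}\to c>0.
\]
By \eqref{ends}, the second relation confines $t_n$ to a compact subset of $(0,\infty)$. Thus $t_n-s_n\to0$, whereas $B(t_n)-B(s_n)$ does not tend to $0$. This contradicts the uniform continuity of $B$ on compact intervals.
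\end{proof}

\subsubsection*{Proof of Theorem \ref{Th1}}

Since $r_m(0)=0$ and $g(m,\cdot)$ is increasing, $|r_m(k)-r_m(i)|\le2\rho_m\,g(m,k)$ for $0\le i\le k$ and $k\ge 1$. So \eqref{dec} and Lemma \ref{L1} give
\begin{equation}
\bigg|\sup_{k\ge1}\frac{\Qh_P(m,k)}{g(m,k)}-\sigma\,\Phi_m(V_m)\bigg|\le2\rho_m=o_P(1).\label{approx}
\end{equation}
The variable $\Phi_m(V_m)$ has the law of $\Phi_m(V)$, which converges almost surely to $\Phi(V)$ by Lemma \ref{L2}. By Slutsky's lemma and Lemma \ref{L3}, the probability on the left in Theorem \ref{Th1} therefore tends to $P(\Phi(V)\le c)$ for every $c\in\R$.

It remains to rewrite $\Phi(V)$. Put $t'=t/(1+t)$ and $s'=s/(1+s)$, and define $W$ on $[0,1)$ by $W(t')=V(t)/(1+t)$. For $s\le t$ we have $\E V(s)V(t)=s(1+t)$, and so $\E W(s')W(t')=s'$. Being continuous, centered and Gaussian, $W$ is a Wiener process on $[0,1)$. From $u(t)=(1+t)(t')^\g$ and $(1+s)/(1+t)=(1-t')/(1-s')$ we get
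\begin{equation}
\frac{V(t)-V(s)}{u(t)}=\frac1{(t')^\g}\Big(W(t')-\frac{1-t'}{1-s'}W(s')\Big).\label{time}
\end{equation}
As $(s,t)$ runs through $D$, the pair $(s',t')$ runs through all pairs with $0<t'<1$ and $0\le s'\le t'$. Taking absolute values and suprema in \eqref{time} completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{Th2}}

Delete the absolute values in the definitions of $\Phi$, $\Phi_m$ and $F$. The proof of Lemma \ref{L2} is unchanged. The bound \eqref{approx} now holds for $\Qh_P^u$. It also holds for $\Qh_P^d$ if $V_m$ is replaced by $-V_m$, which has the same law.

The proof of Lemma \ref{L3} used the absolute values in two places. The first was the claim that $c>0$. Now $F(z)\le0$ would mean that $B(t)\le zt$ for all $t>0$. This fails for every $z$ when $\limsup_{t\downarrow0}B(t)/t=\infty$, which holds almost surely by the law of the iterated logarithm. The second was \eqref{slack}, which without absolute values is just the inequality $F(z-\eta)\le c$. So Lemma \ref{L3} remains true, and convergence at every $c$ follows as before. Taking suprema in \eqref{time} identifies the limit.\hfill$\square$

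\end{document}
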